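\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathrm{U}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Gram Matrices or Gradients: A Communication Lower Bound for Coded Federated Linear Regression with Many Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how much must be uploaded to train a linear regression model with $d$ features, $o$ outputs and condition number $\kappa$ on $N$ devices. Coded federated learning combines an upload of Gram matrices and feature--label products, which takes $d^2+od$ numbers per device, with gradient iterations, which take about $od\sqrt\kappa$ numbers per device when accelerated. We prove that, for $N\ge1024$ and large $d$, every protocol that halves the initial excess loss uploads
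$\Omega\big(\min\{d^2+od,\,od\sqrt\kappa\}/(d^{40/\sqrt N}\ln^{24}d)\big)$
bits in the worst case. The encoders, the server and the number of iterations are unrestricted. The bound is tight up to polylogarithmic factors when $N$ is at least $\ln^2d$ and polylogarithmic in $d$. Once $N\ge\ln^2 d$, it shows that a single linear system of condition number $d^2$ requires nearly $d^2$ bits. For such $N$, we also show that a code for the features must reveal nearly $d^2$ nats before it can reduce the worst-case training overhead for one output by more than polylogarithmic factors below $d\min\{d,\sqrt\kappa\}$. A pass--memory trade-off for streaming regression follows. The proofs rest on a new mixing inequality for products of independent random unitary matrices of high entropy.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay on the devices that collected them \cite{mcmahan}. Everything the server learns has to cross an uplink. The volume of these uploads determines much of the cost of training, and the information they carry determines what is disclosed about the data.

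Coded federated learning (CFL) adds a stage before training, in which each device uploads a coded version of its dataset. The server uses the coded data to stand in for devices that straggle. The first schemes used random projections \cite{dhakal}, and later ones added noise \cite{sun} or relied on one-time pads and secret sharing \cite{schlegel}. In the adaptive CFL (ACFL) method of Li, Xiao and Skoglund \cite{acfl}, the coded dataset consists of noisy versions of the local Gram matrix and of the product of the features with the labels.

Remark~1 of \cite{acfl} counts the overhead of the two stages. With $d$ features and $o$ outputs, a device uploads $d^2+od$ numbers in the first stage and $od$ numbers in each iteration of the second. Either stage can do the whole job. Without noise, the first stage determines the optimal model. With momentum, the second stage reaches it in about $\sqrt\kappa$ iterations, where $\kappa$ is the condition number of the global Gram matrix. The better of the two costs about
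\begin{equation}\label{Psi}
\Psi=\min\{d^2+od,\ od\sqrt\kappa\}
\end{equation}
numbers per device. This leads to a basic question about the two-stage design. Can a combination be much cheaper than both of its parts? For instance, a short or heavily perturbed code might serve as a preconditioner, in the spirit of \cite{alimisis}, and save most of the iterations.

The known converses do not answer this question. The bounds of \cite{tsitsiklis,korhonen} hold for interactive protocols, but they are linear in $d$ up to logarithms and do not grow polynomially with $\kappa$. Arjevani and Shamir \cite{arjevani} show that about $\sqrt\kappa$ rounds are needed when local computations obey a span restriction. Without that restriction, they obtain a bound of order $d^2$ for a single round. Dagan, Kur and Shamir \cite{dagan} prove a quadratic memory bound for one pass over the data. Vempala, Wang and Woodruff \cite{vempala} prove a quadratic bound for interactive protocols, but their problem places no polynomial bound on the condition number; see \cite{ghadiri} for nearly matching protocols. Finally, about $\min\{d,\sqrt\kappa\}$ products are needed when the matrix is accessible only through matrix--vector products \cite{braverman}, and sharper bounds are known in high dimension \cite{derezinski,shamir}. A device, however, sees its whole matrix and may send any function of it.

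In this paper, we show that no combination is much cheaper, provided that there are enough devices. To our knowledge, this is the first lower bound that is polynomially larger than $d$ for solving one polynomially conditioned least-squares problem with unrestricted interaction among a fixed number of parties. Write
\begin{equation}\label{Lambda}
\Lambda=d^{40/\sqrt N}\ln^{24}d .
\end{equation}
For $N\ge1024$ and large $d$, our contributions are as follows.
\begin{enumerate}
\item Every protocol that halves the initial excess loss uploads $\Omega(\Psi/\Lambda)$ bits. If $\kappa$ exceeds a constant multiple of $\ln^4d$, then under an explicit data distribution it also reveals $\Omega(d\min\{d,o\sqrt\kappa\}/\Lambda)$ nats about the features, even if its messages are real-valued (Theorem~\ref{main}).
\item For such $\kappa$ and $o=1$, either a first stage that depends only on the features reveals $\Omega(d^2/\Lambda)$ nats, or the second stage still uploads $\Omega(d\min\{d,\sqrt\kappa\}/\Lambda)$ bits (Corollary~\ref{twostage}).
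\item For such $\kappa$, the product of the number of passes and the memory of a streaming regression algorithm is $\Omega(d\min\{d,\sqrt\kappa\}/\ln^{26}d)$ (Corollary~\ref{stream}).
\end{enumerate}
The factor $\Lambda$ is polylogarithmic when $N\ge\ln^2d$. For each $\alpha>0$, it is $O(d^\alpha)$ for a sufficiently large constant $N$. We obtain nothing new for a few devices, and we do not determine how the overhead grows with $N$.

The proof gives each device a random unitary matrix, so that training amounts to finding vectors that the product of these matrices almost fixes. Several of its ideas have precedents. Fixing the part of an input that has been revealed and treating the rest as nearly uniform comes from lifting theorems \cite{goos}; a Gaussian version appears in \cite{wang}. Using the dimensions of representations to show that products mix goes back to \cite{gowers} and is developed for compact groups in \cite{ellis}. Our flatness condition is analogous to the globalness of \cite{keevash}. Bounding what remains unexplained in the spectrum of a random matrix is the strategy of \cite{braverman}. The new steps are an operator-norm bound on all low tensor moments of a flat unitary matrix (Lemma~\ref{mixing}) and an entropy inequality for the spectrum of a product (Lemma~\ref{entropy}).

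Section~\ref{model} formulates the problem, and Section~\ref{upper} records what each stage achieves alone. Section~\ref{analysis} proves the converse and its consequences. Section~\ref{conclusions} concludes, and two longer proofs are placed in the appendices.

\section{Problem Model}\label{model}
There are $N$ devices and a server. As in \cite{acfl}, device $i$ holds features $X^{(i)}\in\R^{m_i\times d}$ and labels $Y^{(i)}\in\R^{m_i\times o}$, and the training loss is
\begin{equation}
f(W)=\frac12\sum_{i=1}^N\big\|X^{(i)}W-Y^{(i)}\big\|_F^2,\quad W\in\R^{d\times o}.
\end{equation}
We write $W^\star$ for its minimizer and $f^\star$ for its minimum. The stacked features and labels are $X$ and $Y$. In each iteration, each device straggles independently with probability $p\in[0,1)$. All results hold for every such $p$.

\begin{assumption}\label{adm}
The dataset satisfies $\kappa^{-1}I\preceq X^TX\preceq I$, and each column of $Y$ has Euclidean norm at most one. Such datasets are called admissible.
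\end{assumption}

All entries of an admissible dataset lie in $[-1,1]$. In the datasets used for our converse, every $X^{(i)}$ also has full column rank. Both properties are assumed in \cite{acfl}.

A \emph{protocol} builds a transcript $\Pi$. The transcript starts with a public seed, independent of the data, which includes the randomness of the server and the straggler pattern. At each step, the transcript so far determines whether to stop and, if not, which device speaks. That device appends a measurable function of its dataset, an independent private seed and the transcript so far. The protocol stops almost surely, and its output $\hat W$ is a function of $\Pi$. Since every device sees the transcript, the downlink is free.

A protocol is \emph{digital} if the possible messages at each step form a prefix-free set of bit strings. Its \emph{overhead} $\psi$ is the supremum, over admissible datasets, of the expected total number of uploaded bits. Our bounds on $\psi$ also cover keys shared among devices, since these can be put in the public seed.

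\begin{definition}\label{acc}
A protocol is accurate if, for every admissible dataset, with probability at least $2/3$,
\begin{equation}\label{accuracy}
f(\hat W)-f^\star\le\tfrac12\big(f(0)-f^\star\big)+d^{-4}.
\end{equation}
\end{definition}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, while numbered constants are fixed. Information is measured in nats, $D(\cdot\|\cdot)$ is relative entropy, $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the conjugate transpose. The orthogonal projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$. The Haar probability measure on the unitary group $\Un(n)$ is $h_n$. We use two standard facts about protocols.

\begin{lemma}\label{rect}
If the local datasets are independent, then they are conditionally independent given $\Pi$. For a digital protocol and any distribution on admissible datasets, $I(X,Y;\Pi)\le\psi\ln2$.
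\end{lemma}
\begin{proof}
Given the public seed, the pairs formed by a dataset and its private seed are independent. Given the past, a message is a function of one pair. Conditioning on it changes only that factor of the product law, and the first claim follows by induction. Given the public seed, the concatenated messages form a prefix-free code. Their entropy in bits is at most their expected length, which gives the second claim.
\end{proof}

\section{The Two Stages Used Separately}\label{upper}
In this section, we record the overhead of the two standard schemes. Let $L=\ln(2Ndo\kappa)$.

\subsection{The first stage alone}
Each device uploads $X^{(i)T}X^{(i)}$ and $X^{(i)T}Y^{(i)}$, whose entries lie in $[-1,1]$, rounded to precision $e^{-CL}$. The server solves the resulting normal equations. Since $\|(X^TX)^{-1}\|\le\kappa$ and $\|W^\star\|_F\le\sqrt{o\kappa}$, the excess loss is at most $d^{-4}$ when $C$ is large enough. The overhead is $O(N(d^2+od)L)$.

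\subsection{The second stage alone}
Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $W_{-1}=W_0=0$. The server runs the heavy-ball method \cite{polyak},
\begin{equation}
W_{t+1}=W_t-(1+q)^2\sum_iG_t^{(i)}+q^2(W_t-W_{t-1}),
\end{equation}
where $G_t^{(i)}$ is the rounded local gradient at $W_t$. It repeats each broadcast until every device has replied once, so stragglers add no uplink cost.

In each eigendirection of $X^TX$, the error obeys a second-order recursion whose two roots have modulus $q$. The impulse response is therefore at most $(t+1)q^t$, and its sum is at most $\kappa$. If the total rounding error in each step has Frobenius norm at most $\eta$, then
\begin{equation}
\|W_t-W^\star\|_F\le(2t+1)q^t\sqrt{o\kappa}+4\kappa\eta .
\end{equation}
Thus $O(\sqrt\kappa L)$ steps with $O(L)$-bit numbers give excess loss at most $d^{-4}$. Taking the better scheme yields the following bound.

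\begin{theorem}[Achievable overhead]\label{ach}
There is an accurate digital protocol with $\psi\le CN\Psi L^2$.
\end{theorem}

\section{Performance Analysis and the Converse}\label{analysis}
In this section, we first show that a product of independent unitary matrices of high entropy has very small tensor moments. Based on that, we bound how well a protocol can locate eigenvectors of such a product. We then embed this task in linear regression.

\subsection{Tensor moments of flat unitary matrices}

\begin{definition}[$\gamma$-flatness]
A random matrix $V\in\Un(n)$ is $\gamma$-flat if the following conditions hold.
\begin{enumerate}
\item Its density with respect to $h_n$ is at most $\exp(\gamma^{3/2}n^2)$.
\item For every unit vector $v\in\C^n$, the density of $Vv$ with respect to the uniform probability measure on the unit sphere is at most $\exp(\gamma n)$.
\end{enumerate}
\end{definition}

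\begin{lemma}\label{mixing}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge3$ and $1/n\le\gamma\le(c_0/\ln n)^8$, and let $V\in\Un(n)$ be $\gamma$-flat. Then, for every integer $1\le j\le\gamma n$,
\begin{equation}\label{mix}
\big\|\E\,V^{\otimes j}\big\|\le\exp\Big(-j\,\frac{\ln^2(1/\gamma)}{64\ln n}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appmix}.
\end{proof}

\begin{remark}
The exponential decay in $j$ is essential, because passing from the operator norm to a trace costs a factor $n^j$. Tensor moments of independent matrices multiply, so enough devices overcome this factor for all $j$ at once. This is the only reason that we need many devices.
\end{remark}

\subsection{The information needed to locate eigenvectors}
For a square matrix $K$ and an integer $T\ge1$, define the Fej\'er kernel
\begin{equation}
F_T(K)=I+\sum_{s=1}^{T-1}\Big(1-\frac sT\Big)\big(K^s+(K^\dagger)^s\big).
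\end{equation}
For a unitary matrix $U$ and any vector $y$,
\begin{equation}\label{fejer}
y^\dagger F_T(U)y=\frac1T\Big\|\sum_{s=0}^{T-1}U^sy\Big\|^2\ge0 .
\end{equation}
For a unit vector, this is of order $T$ if $\|Uy-y\|\le1/T$.

In this subsection, the parameters satisfy
\begin{equation}\label{cond}
\begin{gathered}
n\ge6,\qquad \frac2n\le\gamma\le\Big(\frac{c_0}{\ln n}\Big)^8,\\
M\ge\Big(\frac{16\ln n}{\ln(1/\gamma)}\Big)^2,\qquad 1\le T\le\frac{\gamma n}2,
\end{gathered}
\end{equation}
and we put $\tau=\gamma^{3/2}n/4$.

\begin{lemma}\label{entropy}
Assume \eqref{cond}. Let $P$ be a fixed orthogonal projector of rank at most $r$, and let $\phi(K)=\tr[(I-P)F_T(K)]$. For independent $O_1,\dots,O_M\in\Un(n)$ with arbitrary laws $\mu_1,\dots,\mu_M$,
\begin{equation}\label{ent}
\tau\,\E\,\phi(O_M\cdots O_1)+\sum_{i=1}^MD(\mu_i\|h_n)\ge\tau(n-r-1).
\end{equation}
\end{lemma}
\begin{proof}
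A \emph{configuration} consists of an integer $0\le k\le n$, matrices $Q,Q'\in\Un(n)$, and laws $\nu_1,\dots,\nu_M$ on $\Un(n-k)$. For independent $V_i\sim\nu_i$, put
\begin{align}
U&=Q\,(I_k\oplus V_M\cdots V_1)\,Q',\\
J&=\tau\,\E\,\phi(U)+\sum_iD(\nu_i\|h_{n-k})+2\tau k .
\end{align}
The left side of \eqref{ent} is a value of $J$ with $k=0$. With the weak topology on the laws, the configurations form a compact space and $J$ is lower semicontinuous. Take a minimizer. We may assume $J<\tau n$. All terms of $J$ are nonnegative by \eqref{fejer}, so $k<n/2$. Let $n'=n-k$.

\emph{Step 1: each $V_i$ is $\gamma$-flat.}
Let $\phi_i(V_i)$ be the average of $\phi(U)$ over the other factors. It is continuous and nonnegative. By the Gibbs variational principle, minimality forces $\nu_i$ to have density $e^{-\tau\phi_i}/Z_i$, where $Z_i$ is the normalizing constant and
\begin{equation}
-\ln Z_i=\tau\,\E\,\phi(U)+D(\nu_i\|h_{n'})\le\tau n .
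\end{equation}
This density is at most $e^{\tau n}\le\exp(\gamma^{3/2}n'^2)$, which is the first condition.

Fix unit vectors $v,w\in\C^{n'}$, and let $Z_i(v,w)$ be the average of $e^{-\tau\phi_i}$ over the coset $\{V:Vv=w\}$. The density of $V_iv$ at $w$ equals $Z_i(v,w)/Z_i$. We bound it by constructing a competing configuration.

Replace $\nu_i$ by the Gibbs law on this coset, and measure its relative entropy with respect to the uniform law on the coset. This changes $J$ by $-\ln(Z_i(v,w)/Z_i)$. Set $v_{i-1}=v$ and $v_i=w$. Next, for $l=i+1,\dots,M$ in turn, condition $V_l$ on the value of $v_l=V_lv_{l-1}$. Then, for $l=i-1,\dots,1$ in turn, condition $V_l$ on the value of $v_{l-1}=V_l^\dagger v_l$. In each case, measure relative entropy with respect to the uniform law on the resulting coset.

On average over the conditioning value, each such step leaves $\E\,\phi(U)$ unchanged. By the chain rule, it does not increase the relative entropy on average. We can therefore fix a value at each step for which $J$ does not increase. The factors remain independent.

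Now $V_lv_{l-1}=v_l$ for every $l$, with deterministic unit vectors $v_0,\dots,v_M$. Choose unitary matrices $R_l$ whose first column is $v_l$. Then $V_l=R_l(1\oplus V_l')R_{l-1}^\dagger$, and
\begin{equation}
V_M\cdots V_1=R_M(1\oplus V_M'\cdots V_1')R_0^\dagger .
\end{equation}
This is a configuration with $k+1$ in place of $k$, which adds $2\tau$ to $J$. By minimality, $Z_i(v,w)/Z_i\le e^{2\tau}\le e^{\gamma n'}$. This is the second condition.

\emph{Step 2: the flat part averages out.}
Let $V=V_M\cdots V_1$. Independence, Lemma~\ref{mixing} in dimension $n'$, and \eqref{cond} give
\begin{equation}\label{small}
\|\E\,V^{\otimes j}\|\le\prod_i\|\E\,V_i^{\otimes j}\|\le n^{-4j},\qquad 1\le j\le T .
\end{equation}
Write $U=K+Q_1VQ_2^\dagger$, where $K=Q(I_k\oplus0)Q'$ and $Q_1,Q_2$ have orthonormal columns. For $1\le s<T$, expand $\tr[(I-P)U^s]$. For each $j\ge1$, there are $\binom sj\le n^j$ terms with $j$ occurrences of $V$. Each has the form
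\begin{equation}
\tr(A_1V\cdots A_jV)=\tr\big[\mathsf S\,(A_1\otimes\dots\otimes A_j)V^{\otimes j}\big],
\end{equation}
where the $A_l$ are deterministic contractions and $\mathsf S$ is a cyclic shift of the tensor factors. By \eqref{small}, its expectation has modulus at most $n^{-3j}$. Hence
\begin{equation}\label{avg}
|\E\,\phi(U)-\phi(K)|\le2T\sum_{j\ge1}n^{-2j}\le1 .
\end{equation}

\emph{Step 3: the fixed part has low rank.}
The matrix $F_T(K)$ is the average of $F_T(K+zQ_1Q_2^\dagger)$ over $z$ on the unit circle. Each argument here is unitary, so $F_T(K)\succeq0$. Moreover, $F_T(K)$ acts as the identity on $\ker P\cap\ker K\cap\ker K^\dagger$, which has dimension at least $n-r-2k$. Thus $\phi(K)\ge n-r-2k$. With \eqref{avg}, this gives
\begin{equation}
J\ge\tau(n-r-2k-1)+2\tau k=\tau(n-r-1),
\end{equation}
as claimed.
\end{proof}

\begin{theorem}[Information cost of locating eigenvectors]\label{spectral}
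Assume \eqref{cond}. Let $M$ devices hold independent Haar matrices $O_1,\dots,O_M\in\Un(n)$, let any other devices hold fixed inputs, and put $U=O_M\cdots O_1$. If a protocol outputs a subspace $\mathcal Y\subseteq\C^n$ of dimension at most $r$, then
\begin{equation}
\E\tr\big[P_{\mathcal Y}F_T(U)\big]\le r+1+\frac{I(O_1,\dots,O_M;\Pi)}{\tau}.
\end{equation}
\end{theorem}
\begin{proof}
Given $\Pi$, the subspace $\mathcal Y$ is fixed, and the $O_i$ are independent by Lemma~\ref{rect}. Apply Lemma~\ref{entropy} to their conditional laws and average over $\Pi$. The sum of the relative entropies averages to the mutual information. Since $U$ is Haar distributed, $\E\tr F_T(U)=n$. Rearranging gives the claim.
\end{proof}

\subsection{The overhead of arbitrary protocols}
We need one more lemma, which turns progress on a quadratic loss into almost fixed vectors. Let $U\sim h_n$ with $n\ge2$, let $0<\sigma\le1$ and $1\le r\le n\sigma$, and let $G$ consist of the first $r$ columns of $I_n$. Define
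\begin{align}
B&=(I-U)^\dagger(I-U)+\sigma^2I,\\
g(\mathcal Y)&=\max_Z\big\{2\operatorname{Re}\tr(G^\dagger Z)-\tr(Z^\dagger BZ)\big\},\label{gain}
\end{align}
where the columns of $Z\in\C^{n\times r}$ range over the subspace $\mathcal Y$. Note that $g\ge0$ and $g(\C^n)=\tr(G^\dagger B^{-1}G)$. The law of $U$ is invariant under multiplication by a phase, so
\begin{equation}\label{total}
\E\,g(\C^n)=\frac r{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{2-2\cos\vartheta+\sigma^2}\ge\frac r{\sqrt5\,\sigma}.
\end{equation}

\begin{lemma}\label{ritz}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\mathcal Y$ be a random subspace of dimension at most $r$, which may depend on $U$, such that $\E\,g(\mathcal Y)\ge r/(14\sigma)$. If $T=\lfloor c_1/(2\sigma)\rfloor\ge1$, then
\begin{equation}
\E\tr\big[P_{\mathcal Y}F_T(U)\big]\ge c_1rT/8 .
\end{equation}
\end{lemma}
\begin{proof}
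See Appendix~\ref{appritz}.
\end{proof}

\begin{theorem}[Converse]\label{main}
There are absolute constants $c,C_0>0$ such that the following hold for all $N\ge1024$, $d\ge C_0$, $o\ge1$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] Every accurate digital protocol has $\psi\ge c\,\Psi/\Lambda$.
\item[(b)] If $\kappa\ge C_0\ln^4d$, there is a distribution on admissible datasets, with independent devices and deterministic labels, under which every accurate protocol satisfies
\begin{equation}\label{info}
I(X;\Pi)\ge c\,d\min\{d,\,o\sqrt\kappa\}/\Lambda .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove (b). For later use, we allow $2d^{-4}$ in place of $d^{-4}$ in \eqref{accuracy}.

\emph{Step 1: the parameters.} Set
\begin{equation}\label{params}
\begin{gathered}
M=\min\{N,\lceil\ln^2d\rceil\},\qquad n=\lfloor d/(2M)\rfloor,\\
\gamma=d^{-16/\sqrt M}(c_0/\ln d)^8,\\
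\frac1\sigma=\min\Big\{\frac{\sqrt\kappa}{7M},\,\gamma n\Big\},\qquad r=\min\{o,\lfloor n\sigma\rfloor\},
\end{gathered}
\end{equation}
and $T=\lfloor c_1/(2\sigma)\rfloor$. For large $d$ we have $M\ge1024$, so $\gamma n\ge c\sqrt d/\ln^{10}d$. By enlarging $C_0$, we can therefore make $1/\sigma$ and $T$ exceed any given constant. Then \eqref{cond} holds and $1\le r\le n\sigma$.

\emph{Step 2: the dataset.} We set the last $o-r$ label columns to zero and ignore them, since the corresponding model columns can only increase the loss. Identify the first $2Mn$ rows of $W$ with complex blocks $W_{[0]},\dots,W_{[M-1]}\in\C^{n\times r}$, and put $W_{[M]}=W_{[0]}$. Draw independent $O_1,\dots,O_M\sim h_n$, and let $U=O_M\cdots O_1$. With $\xi^2=\sigma^2/(2M^2)$, define
\begin{align}
\ell(W)&=\sum_{i=1}^M\big\|W_{[i]}-O_iW_{[i-1]}\big\|_F^2+\frac{\sigma^2}M\big\|W_{[0]}-G\big\|_F^2,\nonumber\\
f(W)&=\big(\ell(W)+\xi^2\|W\|_F^2\big)/24 .\label{instance}
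\end{align}
This is a real least-squares loss. Device $i\le M$ holds the $2n$ rows that involve $O_i$, and device 1 also holds the rows that involve $G$. Every device holds the rows of $\xi I_d/\sqrt{12N}$ with zero labels.

The spectrum of $X^TX$ lies in $[\xi^2/12,\,1/2]$, and $\xi^2/12\ge2/\kappa$. Each label column has norm at most one. Hence the dataset is admissible.

\emph{Step 3: reduction to one block.} Put $E_i=W_{[i]}-O_iW_{[i-1]}$. Then
\begin{equation}
(I-U)W_{[0]}=\sum_{i=1}^MO_M\cdots O_{i+1}E_i .
\end{equation}
Given $W_{[0]}$, this is the only constraint on $E_1,\dots,E_M$. Therefore, the minimum of $\ell$ over the other blocks is
\begin{equation}\label{schur}
\frac1M\Big(\big\|(I-U)W_{[0]}\big\|_F^2+\sigma^2\big\|W_{[0]}-G\big\|_F^2\Big).
\end{equation}
Let $\mathcal Y$ be the complex column span of $\hat W_{[0]}$. Substituting $W_{[0]}=\sigma^2Z$ in \eqref{schur} gives
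\begin{equation}\label{gainup}
24\big(f(0)-f(\hat W)\big)\le\sigma^4g(\mathcal Y)/M .
\end{equation}

In the other direction,
\begin{equation}
\sum_{i=0}^{M-1}\|W_{[i]}\|_F^2\le2M\|W_{[0]}\|_F^2+2M^2\sum_{i=1}^M\|E_i\|_F^2 .
\end{equation}
So, on these blocks, $\xi^2\|W\|_F^2$ is at most the quadratic part of $\ell$. Evaluate $f$ at half of the minimizer of $\ell$, with the remaining rows equal to zero. This yields
\begin{equation}\label{gainlow}
24\big(f(0)-f^\star\big)\ge\sigma^4g(\C^n)/(2M).
\end{equation}
Since $M\sigma^{-3}\le Mn^3\le d^3$, it follows from \eqref{gainup} and \eqref{gainlow} that a successful run satisfies
\begin{equation}\label{success}
g(\mathcal Y)\ge\frac14\,g(\C^n)-\frac{48}{\sigma d}.
\end{equation}
Success has probability at least $2/3$ for each dataset, and $g\ge0$ always. By \eqref{total} and $6\sqrt5<14$, we get $\E\,g(\mathcal Y)\ge r/(14\sigma)$ for large $d$.

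\emph{Step 4: the information bound.} Lemma~\ref{ritz} and Theorem~\ref{spectral} now give
\begin{equation}\label{core}
I(X;\Pi)\ge\tau\Big(\frac{c_1rT}8-r-1\Big)\ge\frac{c\,\tau r}\sigma .
\end{equation}
From \eqref{params}, $r/\sigma\ge c(\gamma/M)\min\{d,o\sqrt\kappa\}$ and $\tau\ge c\gamma^{3/2}d/M$. Also $d^{-40/\sqrt M}\ge e^{-40}d^{-40/\sqrt N}$, so $\gamma^{5/2}/M^2\ge c/\Lambda$. This proves (b).

\emph{Step 5: proof of (a).} We first show that $\psi\ge c\,od$ for every $\kappa$. Let $S$ be uniform on $\{\pm1\}^{d\times o}$. Give every device the features $I_d/\sqrt N$ and the labels $S/\sqrt{Nd}$, so that $f(W)=\frac12\|W-S/\sqrt d\|_F^2$.

Condition \eqref{accuracy} implies $\hat W\ne0$ and $\langle\hat W,S\rangle\ge\frac12\sqrt{od}\,\|\hat W\|_F$. If $S$ were independent of $\hat W$, this event would have probability at most $e^{-od/8}$ by Hoeffding's inequality. Data processing gives $I(S;\Pi)\ge od/12-\ln2$, and Lemma~\ref{rect} gives $\psi\ge c\,od$.

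If $\kappa<C_0\ln^4d$, this already proves (a), because $\Psi\le od\sqrt\kappa$. Otherwise, combine it with (b), Lemma~\ref{rect} and $\Psi\le od+d\min\{d,o\sqrt\kappa\}$.
\end{proof}

\begin{remark}
The bounds in Theorems~\ref{ach} and~\ref{main} differ by a factor $O(N\Lambda L^2)$. They determine the optimal overhead up to polylogarithmic factors when $\ln^2d\le N\le(\ln d)^{O(1)}$, for all $o$ and $\kappa$. For each $\alpha>0$, a constant number of devices already needs $\Omega(d^{2-\alpha})$ bits when $o=1$ and $\kappa=d^2$.
\end{remark}

\begin{remark}
Part (b) applies to noisy real-valued uploads such as those of ACFL. It concerns the total mutual information between the features and the whole transcript. This differs from the privacy measure of \cite{acfl}, which concerns one entry and the first stage only.
\end{remark}

\subsection{Consequences for coded datasets and streaming}
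A code for the features can be reused for many sets of labels, so its cost may be acceptable even when it exceeds the cost of one training run. The next result shows that such a code does not help much in the worst case until it reveals nearly $d^2$ nats. In ACFL, the first stage below corresponds to the noisy Gram matrices. The coded labels, which take $d$ numbers per device, are charged to the second stage.

\begin{corollary}[No intermediate trade-off]\label{twostage}
Let $o=1$, and let $N,d,\kappa$ and the distribution of $X$ be as in Theorem~\ref{main}(b). Consider an accurate protocol with two stages. The first stage may be interactive and real-valued, does not use the labels, and has transcript $\Pi_1$. The second stage is digital, with overhead $\psi_2$. Then
\begin{equation}
I(X;\Pi_1)\ge\frac{c\,d^2}\Lambda\quad\text{or}\quad\psi_2\ge\frac{c\,d\min\{d,\sqrt\kappa\}}\Lambda .
\end{equation}
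\end{corollary}
\begin{proof}
Use \eqref{params} with $r=\lfloor n\sigma\rfloor$. Run the first stage once and then run the second stage $r$ times, once for each column of $G$. Let $\mathcal Y$ be the span of the $r$ output blocks $\hat W_{[0]}$.

The function $g$ is a sum of $r$ nonnegative terms, one for each column. Each run has the marginal law of a genuine execution, so \eqref{success} holds for its own term with probability at least $2/3$ for every $X$. Summing gives $\E\,g(\mathcal Y)\ge r/(14\sigma)$. Hence \eqref{core} holds for the combined transcript, and
\begin{equation}
I(X;\Pi_1)+r\psi_2\ln2\ge c\,\tau r/\sigma .
\end{equation}
Since $r/\sigma\ge n/2$, either $I(X;\Pi_1)\ge c\tau n$ or $\psi_2\ge c\tau/\sigma$. The estimates after \eqref{core} finish the proof.
\end{proof}

\begin{corollary}[Passes and memory]\label{stream}
Let $o=1$, let $d$ be sufficiently large, and let $\kappa\ge C_0\ln^4d$. Suppose that a randomized algorithm makes $R$ passes over the rows, keeps $S$ bits of memory between rows, and computes its output from its final memory state. Suppose also that it attains \eqref{accuracy} with probability at least $2/3$ on every admissible stream of $O(d\ln^2d)$ rows with $O(\ln d)$-bit entries. Then
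\begin{equation}
RS\ge c\,d\min\{d,\sqrt\kappa\}/\ln^{26}d .
\end{equation}
\end{corollary}
\begin{proof}
Take \eqref{instance} with $N=\lceil\ln^2d\rceil$. Each device rounds its entries to precision $d^{-20}$, which changes $X$ and $Y$ by at most $d^{-18}$ in Frobenius norm. Since $\xi^2/12\ge\max\{2/\kappa,\,1/(6d^2)\}$, the rounded dataset is admissible.

Its successful outputs and the minimizers of both losses have norm $O(d)$. At such points, the two losses differ by $O(d^{-16})$. A successful output therefore satisfies \eqref{accuracy} for the original loss with $2d^{-4}$ in place of $d^{-4}$.

The devices simulate the algorithm by uploading its memory state in turn. This takes at most $NRS$ bits, and \eqref{info} gives the claim.
\end{proof}

\section{Conclusions}\label{conclusions}
In this article, we proved a converse for federated linear regression that places no restriction on the code or on the training algorithm. Up to the factor $O(N\Lambda L^2)$, the optimal worst-case overhead is attained by uploading Gram matrices or by running accelerated gradient iterations. Up to the factor $\Lambda$, a code for the features must reveal $d^2$ nats before the remaining overhead for one output can fall below $d\min\{d,\sqrt\kappa\}$. These statements concern uploaded information in the worst case. They do not rule out the reductions in waiting time for which CFL was designed, or savings on structured data.

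Two questions remain open. The first is the case of two or a few devices, for which the contraction in Lemma~\ref{mixing} is too weak. The second is the exact dependence on $N$ when $N$ grows polynomially with $d$. We have also made no attempt to optimize the constants in $\Lambda$.

\appendices
\section{Proof of Lemma~\ref{mixing}}\label{appmix}
Let $A=\E\,V^{\otimes j}$ and $\Gamma=\|A\|\le1$. We may assume $\Gamma>0$. Choose unit vectors $x,y\in(\C^n)^{\otimes j}$ with
\begin{equation}\label{sing}
Ax=\Gamma y,\qquad A^\dagger y=\Gamma x .
\end{equation}
For a matrix $K$ and $S\subseteq\{1,\dots,j\}$, let $K^S$ act as $K$ on the tensor factors in $S$ and as the identity on the others.

\emph{Step 1: $x$ has little mass on small subspaces.}
Let $\mathcal S,\mathcal S'$ be fixed subspaces of dimension at most $\gamma n$, and let $q=\lceil\gamma n\rceil\le2\gamma n$. Their unit spheres have $1/4$-nets of size at most $9^{2q}$. The norm $\|P_{\mathcal S'}VP_{\mathcal S}\|$ is at most twice the maximum of $|u^\dagger Vv|$ over these nets. A uniform unit vector $z\in\C^n$ satisfies
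\begin{equation}
\E|u^\dagger z|^{2q}=\binom{n+q-1}q^{-1}\le(q/n)^q .
\end{equation}
By the second flatness condition,
\begin{equation}\label{compress}
\E\|P_{\mathcal S'}VP_{\mathcal S}\|^{2q}\le4^q\,9^{4q}e^q(2\gamma)^q\le(C\gamma)^q .
\end{equation}

Let $V'$ be an independent copy of $V$. Since $A^\dagger A=\E(V'^\dagger V)^{\otimes j}$,
\begin{equation}
\|AP_{\mathcal S}^S\|^2\le\E\|P_{\mathcal S}V'^\dagger VP_{\mathcal S}\|^{|S|}\le(C\sqrt\gamma)^{|S|}.
\end{equation}
The last step uses \eqref{compress} with $\mathcal S'=V'\mathcal S$, together with Jensen's inequality and $|S|\le2q$. By \eqref{sing}, $P_{\mathcal S}^Sx=P_{\mathcal S}^SA^\dagger y/\Gamma$. Hence
\begin{equation}\label{spread}
\|P_{\mathcal S}^Sx\|\le\Gamma^{-1}(C\gamma^{1/4})^{|S|}.
\end{equation}
This is a deterministic bound. It holds simultaneously for all $S$ and all subspaces $\mathcal S$ of dimension at most $\gamma n$.

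\emph{Step 2: coupling with a Haar matrix.}
We use two published facts. First, a real function on $\Un(n)$ that is 1-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ or more with probability at most $e^{-cnt^2}$ \cite[Ch.~5]{meckes}. Second, suppose that two laws on a compact metric space satisfy $\nu(\mathcal A)\le\nu'(\mathcal A_\rho)+\eta$ for all closed $\mathcal A$, where $\mathcal A_\rho$ is the closed $\rho$-neighborhood. Then they have a coupling in which the distance exceeds $\rho$ with probability at most $\eta$ \cite{strassen}.

Let $\eta=\exp(-\gamma^{3/2}n^2)$. If $\Pr(V\in\mathcal A)\ge\eta$, the first flatness condition gives $h_n(\mathcal A)\ge\eta^2$. Apply concentration to the distance from $\mathcal A$ and to its negative. This gives $h_n(\mathcal A_\rho)\ge1-\eta$ for $\rho^2=C_1\gamma^{3/2}n$, where $C_1$ is an absolute constant. If instead $\Pr(V\in\mathcal A)<\eta$, the required inequality is trivial. We can thus couple $V$ with $H\sim h_n$ so that $\Delta=V-H$ satisfies
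\begin{equation}\label{good}
\|\Delta\|_F^2\le C_1\gamma^{3/2}n
\end{equation}
except with probability $\eta$. Since $n\ge1/\gamma$ and $j\le\gamma n$, we have $\eta\le\exp(-j/\sqrt\gamma)\le\gamma^j$.

Suppose that \eqref{good} holds. Let $\mathcal S$ be spanned by the right singular vectors of $\Delta$ with singular value above $\sqrt{C_1}\gamma^{1/4}$. Then $\dim\mathcal S\le\gamma n$. In each tensor factor, write $\Delta=\Delta P_{\mathcal S}+\Delta(I-P_{\mathcal S})$. Using $\|\Delta\|\le2$ and \eqref{spread}, we obtain
\begin{align}
\|\Delta^Sx\|&\le\sum_{S'\subseteq S}2^{|S'|}\big(\sqrt{C_1}\gamma^{1/4}\big)^{|S|-|S'|}\|P_{\mathcal S}^{S'}x\|\nonumber\\
&\le\Gamma^{-1}(C\gamma^{1/4})^{|S|}.\label{many}
\end{align}

\emph{Step 3: terms with few copies of $\Delta$.}
For $1\le a\le j$, the irreducible components of the representation $H\mapsto H^{\otimes a}$ are indexed by Young diagrams with $a$ boxes. By the hook-content formula \cite{fulton}, the dimension of a component is the product, over its boxes, of $n$ plus the content, divided by the hook length. Each content is at least $1-a$, and the product of the hook lengths is at most $a!$. So each dimension is at least $(n-a+1)^a/a!\ge(2\gamma)^{-a}$.

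Decompose two tensors $u,v$ into isotypic components $u_\lambda,v_\lambda$. View these as matrices whose columns index the copies of the irreducible representation $\pi_\lambda$. Then $u^\dagger H^{\otimes a}v=\sum_\lambda\tr(\pi_\lambda(H)v_\lambda u_\lambda^\dagger)$, and Schur orthogonality gives
\begin{equation}\label{orth}
\E|u^\dagger H^{\otimes a}v|^2=\sum_\lambda\frac{\|v_\lambda u_\lambda^\dagger\|_F^2}{\dim\pi_\lambda}\le(2\gamma)^a\|u\|^2\|v\|^2 .
\end{equation}

Put
\begin{equation}
\beta=\frac{\ln(1/\gamma)}{4\ln n}\in\Big[\frac1{4\ln n},\frac14\Big],\qquad b=\lceil\beta j\rceil .
\end{equation}
Let $|S|=s<b$ and $a=j-s$, so that $s<\beta j$ and $a\ge3j/4$. Slice $x$ and $y$ along the factors in $S$, obtaining tensors $x_\omega$ and $y_{\omega'}$ indexed by $\{1,\dots,n\}^s$. By Cauchy--Schwarz,
\begin{equation}
|y^\dagger\Delta^SH^{S^c}x|\le\|\Delta\|_F^s\Big(\sum_{\omega,\omega'}|y_{\omega'}^\dagger H^{\otimes a}x_\omega|^2\Big)^{1/2}.
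\end{equation}
We always have $\|\Delta\|_F\le2\sqrt n$, so no independence between $\Delta$ and $H$ is needed here. By \eqref{orth} and $n^{s/2}\le\gamma^{-j/8}$,
\begin{equation}\label{few}
\E|y^\dagger\Delta^SH^{S^c}x|\le(2\sqrt n)^s(2\gamma)^{a/2}\le(2\gamma^{1/4})^j .
\end{equation}

\emph{Step 4: combining the bounds.}
Expand $V^{\otimes j}=(H+\Delta)^{\otimes j}$ from left to right, and stop expanding a term once it contains $b$ copies of $\Delta$. This gives
\begin{equation}
V^{\otimes j}=\sum_{|S|<b}\Delta^SH^{S^c}+\sum_{|S|=b}R_S\Delta^S .
\end{equation}
Here $R_S$ is unitary. It acts as the identity on $S$, as $H$ on the other factors before $\max S$, and as $V$ on the factors after $\max S$.

Now $\Gamma=\E\,y^\dagger V^{\otimes j}x$, and the integrand has modulus at most one. Use this trivial bound where \eqref{good} fails, and use \eqref{many} and \eqref{few} where it holds. We obtain
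\begin{equation}
\Gamma\le\gamma^j+(4\gamma^{1/4})^j+\Gamma^{-1}\binom jb(C\gamma^{1/4})^b .
\end{equation}
Multiply by $\Gamma\le1$, and note that $1\le b\le j$ and $\binom jb\le(e/\beta)^b\le(4e\ln n)^b$. For a sufficiently small $c_0$,
\begin{equation}
\Gamma^2\le\big(C\gamma^{1/4}\ln n\big)^b\le\gamma^{b/8}\le\gamma^{\beta j/8},
\end{equation}
which is \eqref{mix}.

\section{Proof of Lemma~\ref{ritz}}\label{appritz}
Let $\tilde P$ be the orthogonal projector onto $B^{1/2}\mathcal Y$, and let $R=B^{-3/4}$. Completing the square in \eqref{gain} and applying Cauchy--Schwarz gives
\begin{align}
g(\mathcal Y)&=\|\tilde PB^{-1/2}G\|_F^2\nonumber\\
&=\tr\big[(B^{-1/8}\tilde PB^{-1/8})(B^{-3/8}GG^\dagger B^{-3/8})\big]\nonumber\\
&\le\big[\tr(\tilde PB^{-1/2})\big]^{1/2}\,\|G^\dagger RG\|_F .\label{cs}
\end{align}

We first bound the last factor. Integrating over the circle as in \eqref{total} gives
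\begin{equation}
\E\tr R\le Cn\sigma^{-1/2},\qquad \E\tr R^2\le Cn\sigma^{-2}.
\end{equation}
The eigenvalues of a Haar unitary matrix form a determinantal process with a Hermitian kernel. In particular, their two-point intensity is at most the product of the one-point intensities \cite[Ch.~3]{meckes}. Since $n\sigma\ge1$, it follows that
\begin{equation}
\E(\tr R)^2\le(\E\tr R)^2+\E\tr R^2\le Cn^2/\sigma .
\end{equation}
The law of $R$ is invariant under unitary conjugation, so
\begin{align}
\E R_{11}^2&=\frac{\E[(\tr R)^2+\tr R^2]}{n(n+1)}\le\frac C\sigma,\\
\E|R_{12}|^2&\le\frac{\E\tr R^2}{n(n-1)}\le\frac C{n\sigma^2}.
\end{align}
As $r\le n\sigma$, we get $\E\|G^\dagger RG\|_F^2\le Cr/\sigma$. Take expectations in \eqref{cs}, apply Cauchy--Schwarz again, and use the hypothesis on $\E\,g(\mathcal Y)$. For an absolute constant $c_1\in(0,1]$, this yields
\begin{equation}\label{lowtrace}
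\E\tr(\tilde PB^{-1/2})\ge c_1r/\sigma .
\end{equation}

Choose an orthonormal basis $y_l$ of $\mathcal Y$ that diagonalizes the compression of $B$ to $\mathcal Y$, and let $\theta_l=y_l^\dagger By_l\ge\sigma^2$. The vectors $B^{1/2}y_l/\sqrt{\theta_l}$ form an orthonormal basis of $B^{1/2}\mathcal Y$. Hence
\begin{equation}\label{theta}
\tr(\tilde PB^{-1/2})=\sum_l\frac{y_l^\dagger B^{1/2}y_l}{\theta_l}\le\sum_l\theta_l^{-1/2}.
\end{equation}
If $\theta_l^{-1/2}>T$, then $\|Uy_l-y_l\|\le1/T$, and so $\|U^sy_l-y_l\|\le s/T$. In that case, \eqref{fejer} gives $y_l^\dagger F_T(U)y_l\ge T/4$. Since $\theta_l^{-1/2}\le1/\sigma$, in all cases we have
\begin{equation}
\theta_l^{-1/2}\le T+\frac4{\sigma T}\,y_l^\dagger F_T(U)y_l .
\end{equation}
Summing over $l$ and using \eqref{lowtrace} and \eqref{theta}, we find
\begin{equation}
\frac{c_1r}\sigma\le rT+\frac4{\sigma T}\,\E\tr\big[P_{\mathcal Y}F_T(U)\big].
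\end{equation}
The lemma follows because $T\le c_1/(2\sigma)$.

\end{document}
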